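\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oas}{\mathcal{O}_{a.s.}}

\title[Minimax rates for functional conditional volatility]{Functional conditional volatility estimation with missing data: exact minimax rates and the effect of the unknown mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study uniform estimation of the conditional variance of a scalar response given a curve, from dependent data with responses missing at random. For regression and variance operators of H\"older orders $\alpha$ and $\beta$, the known bounds are at best of order $h_{2,n}^{\beta}+h_{1,n}^{2\alpha}$, where $h_{1,n}$ and $h_{2,n}$ are small-ball radii. We determine the exact size of the second term, which is the cost of not knowing the mean. If the law of the curves is comparable to an unknown log-concave measure and the semi-metric of the mean is Hilbertian, a ridge estimator reduces this term to $(h_{1,n}/\log n)^{2\alpha}$. If the errors are also Gaussian, an estimator built on high-order Hermite moments of the residuals gains the further factor $(\log\log n/\log n)^{(1-2\alpha)_+}$. Both rates hold almost surely, require no knowledge of $\alpha$ or $\beta$, and are matched by minimax lower bounds. Without log-concavity, the worst-case cost is $h_{1,n}^{2\alpha}$ for general errors and $h_{1,n}^{2\alpha}\log\log n/\log n$ for Gaussian errors.
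\end{abstract}

\maketitle

\section{Introduction}

The risk attached to a daily return often depends on information recorded at a higher frequency, such as the intraday path of another asset. Treating this path as a random curve $X$ leads to a regression model with two unknown operators, the conditional mean $m(X)$ and the conditional variance $U(X)$. When the target is $U$, the operator $m$ is a nuisance, and one would like to know how much accuracy it costs.

For Euclidean covariates this question has a long history. Fan and Yao \cite{FY} showed that a smooth mean costs nothing asymptotically. Wang, Brown, Cai and Levine \cite{WBCL} found the cost of a rough mean under a fixed design, and Shen, Gao, Witten and Han \cite{SGWH} found it under a univariate random design. For a constant variance in higher dimension, see the recent work of Aronow and Lopatto \cite{AL} and of Dobriban, Mukherjee, Robins and Wang \cite{DMRW}. The polynomial rates in these papers degenerate as the dimension grows.

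For functional covariates, the results known to us rely on the kernel methods described in \cite{FV}. Lian \cite{Lian} studied smoothers of squared residuals, and Chaouch \cite{Ch} treated ergodic data with martingale difference errors. Djeniah, Chaouch and Bouchentouf \cite{DCB} allowed the response to be missing at random. They assume that $m$ is $\alpha$-H\"older for a semi-metric $d_1$ and that $U$ is $\beta$-H\"older for a semi-metric $d_2$. Their uniform consistency theorems give, for a complete-case estimator and for an imputed one,
\begin{equation}\label{old}
\sup_{x\in\mathcal C}|U_n(x)-U(x)|=\Oas\big(h_1^{2\alpha}+h_2^{\beta}\big)+\Oas\big(\lambda_n'+\lambda_n^2\big).
\end{equation}
Here $\lambda_n,\lambda_n'$ are stochastic terms, and the bandwidth $h_k$ must exceed the radius $h_{k,n}$ of a $d_k$-ball of probability about $1/n$. For the usual infinite-dimensional processes, $h_{k,n}$ is a negative power of $\log n$. Hence \eqref{old} is at best of order $h_{2,n}^\beta+h_{1,n}^{2\alpha}$.

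Optimality in this setting has been studied for the regression operator. Mas \cite{Mas} and Meister \cite{Mei} gave lower bounds for pointwise risk and for worst-case designs. Integrated risk under log-concave or product designs is the subject of Bizeul and Klartag \cite{BK}, Adcock, Maier and Parhi \cite{AMP} and Liu \cite{Liu}. We know of no earlier improvement of the term $h_{1,n}^{2\alpha}$ in \eqref{old}, and of no lower bound for it.

\subsection{Contributions and organization of the paper}
Put $D_n=\log n/\log\log n$. We show that the optimal uniform rate is $h_{2,n}^\beta+R_n$, with $R_n$ given in Table \ref{tab}. The upper left entry is the one in \eqref{old}. The other three are of smaller order for every $\alpha\in(0,1]$.

\begin{table}[h]
\caption{The cost $R_n$ of the unknown mean.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
\hline
 & Least favorable design & Log-concave design, Hilbertian $d_1$\\
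\hline
General errors & $h_{1,n}^{2\alpha}$ & $(h_{1,n}/\log n)^{2\alpha}$\\
Gaussian errors & $h_{1,n}^{2\alpha}/D_n$ & $(h_{1,n}/\log n)^{2\alpha}\,D_n^{-(1-2\alpha)_+}$\\
\hline
\end{tabular}
\end{table}

For Brownian curves in $L^2[0,1]$, the cost falls from $(\log n)^{-\alpha}$ to $(\log n)^{-3\alpha}$. With Gaussian errors and $\alpha<1/2$, it falls further to $(\log n)^{-1-\alpha}(\log\log n)^{1-2\alpha}$. Under a log-concave design, Gaussianity of the errors thus reduces the cost exactly when $\alpha<1/2$.

Several ingredients come from earlier work. Our approximation lemma rests on a log-convexity theorem of Klartag and Putterman \cite{KP}. Approximation in $L^2$ along the heat flow of a log-concave measure appears in \cite[Section 3]{BKL} and \cite[Theorem 40]{Score}; see also \cite{GR}. We claim no novelty for that idea, which we use in a localized form and with tail bounds. Estimating a Gaussian variance component by Hermite moments goes back to Lindsay \cite{Lin}; see also \cite{WY}. Kotekal \cite{Kot} found the rate $1/D_n$ for independent normal observations with bounded means and no covariate. Our sequential covering argument follows \cite{BPS}. The lower bounds combine moment matching, as in \cite{WBCL}, with a variant of the exponentially shifted partitions of \cite{MPX}.

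Section \ref{setting} describes the model, and Section \ref{estimators} the estimators. Section \ref{main} contains the assumptions and the theorems. Examples follow in Section \ref{examples} and a discussion in Section \ref{discussion}. The proofs come last, with the approximation lemma proved in the Appendix.

\subsection{Notations}
We write $V_n=\Oas(v_n)$ if $\limsup |V_n|/v_n<\infty$ almost surely. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. The variable $Z$ is standard normal, $\varphi$ is its density, and $\kappa_D=\E Z^{2D}$, so that $(D/e)^D\le\kappa_D\le D^D$. For a measure $\mu$ we put $\mu(g)=\int g\,d\mu$. Finally, $y_+=\max(y,0)$.

\section{Settings}\label{setting}

\subsection{Model}
Let $\mathcal E$ be a separable Banach space with continuous semi-metrics $d_1,d_2$ and closed balls $B_k(x,h)$, $k=1,2$. We consider
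\[
Y_t=m(X_t)+\sqrt{U(X_t)}\,\varepsilon_t,\qquad t\ge1,
\]
and observe $(X_t,\delta_t,\delta_tY_t)_{t\le n}$, where $\delta_t\in\{0,1\}$. The aim is to estimate $U$ on a given set $\mathcal C\subset\mathcal E$. Let $\F_t=\sigma(X_s,\delta_s,\varepsilon_s:s\le t)$ and $\G_{t-1}=\F_{t-1}\vee\sigma(X_t,\delta_t)$. For some $q\in(2,4]$ and $M<\infty$, the errors satisfy
\begin{equation}\label{err}
\E(\varepsilon_t|\G_{t-1})=0,\qquad \E(\varepsilon_t^2|\G_{t-1})=1,\qquad \E(|\varepsilon_t|^q|\G_{t-1})\le M .
\end{equation}

\subsection{Missing at random assumption}
Since $\delta_t$ is $\G_{t-1}$-measurable, \eqref{err} says that missingness carries no information on the first two conditional moments of the response. We also require, for some $\theta\in(0,1]$,
\begin{equation}\label{mar}
\PP(\delta_t=1\,|\,\F_{t-1},X_t)\ge\theta .
\end{equation}
This probability may depend on the past and need not be continuous in $X_t$.

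\subsection{Ergodic condition and examples}
We assume that there are a Borel probability measure $\mu$ on $\mathcal E$, random measures $\mu_n$ and a constant $a>0$ such that
\begin{equation}\label{erg}
\theta\mu\le\mu_n\le\theta^{-1}\mu\ \text{ for all large $n$, a.s.},\qquad
\sup_{0\le g\le1}\E\Big|\frac1n\sum_{t=1}^ng(X_t)-\mu_n(g)\Big|\le Mn^{-a}.
\end{equation}
The supremum is over deterministic Borel functions. The measure $\mu$ is unknown. By decreasing $a$, we may suppose that $a\le\min(1/20,\,1-2/q)$.

\begin{exmp}
Take $\mu_n=n^{-1}\sum_{t\le n}\PP(X_t\in\cdot\,|\F_{t-1})$. The second part of \eqref{erg} then holds for every process, by orthogonality of martingale differences. The first part is a global counterpart of the conditions on averaged conditional small-ball probabilities in \cite{DCB}. It requires neither mixing nor stationarity.
\end{exmp}

\begin{exmp}
Let $(X_t)$ be stationary and strongly mixing at any polynomial rate, with marginal law between $\theta\mu$ and $\mu/\theta$. The covariance inequality for bounded variables gives \eqref{erg}, with $\mu_n$ equal to the marginal law.
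\end{exmp}

\section{Definition of the estimators}\label{estimators}

We take $n$ to be a power of two. For other sample sizes, only the first $2^{\lfloor\log_2n\rfloor}$ observations are used. Let $\mathcal H_n=\{1,1/2,1/4,\dots,1/n\}$. The only tuning parameter is a small constant $b>0$.

For $h\in\mathcal H_n$, fix a maximal subset $\mathcal C_h$ of $\mathcal C$ whose points are at $d_2$-distance greater than $h$ from each other. The balls $B_2(y,h)$, $y\in\mathcal C_h$, cover $\mathcal C$. We call them the \emph{windows} of level $h$. For a window $B$, put
\[
I_B=\{t\le n:\delta_t=1,\ X_t\in B\},\qquad N_B=|I_B| .
\]
Let $\widehat h$ be the smallest $h\in\mathcal H_n$ such that $|\mathcal C_h|\le n^b$ and every window of level $h$ has $N_B\ge n^{1-b}$. To estimate $U(x)$, we use the first window $B$ of level $\widehat h$ that contains $x$. If $\widehat h$ does not exist, the estimators are set to zero.

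\subsection{Ridge estimator}
We call $d_1$ \emph{Hilbertian} if $d_1(x,y)=\|T(x-y)\|$ for a bounded linear map $T$ into a separable Hilbert space $\mathbb H$. The derivative and principal component semi-metrics of \cite{FV} have this form. If $d_1$ is not Hilbertian, put $T=0$ below.

Let $\mathsf Z$ be an isonormal Gaussian process on $\mathbb H$, defined on an auxiliary space $\Omega'$. Put $\Psi(y)=\exp\{\mathsf Z(y)-\|y\|^2/2\}$. In $L^2(\Omega')$ we have $\langle\Psi(y),\Psi(y')\rangle=e^{\langle y,y'\rangle}$ and $\langle1,\Psi(y)\rangle=1$.

For $h\in\mathcal H_n$, attach each curve to its earliest neighbor,
\[
\iota_h(t)=\min\{i\le t:d_1(X_i,X_t)\le h\}.
\]
Let $\Phi_{h,t}\in\mathbb K:=\ell^2(\mathbb N;L^2(\Omega'))$ be the vector whose coordinate number $\iota_h(t)$ equals
\[
\Psi\Big(\frac{\sqrt{\log n}}{2h}\,T(X_t-X_{\iota_h(t)})\Big)
\]
and whose other coordinates vanish. It is a function of $X_1,\dots,X_t$, and $\|\Phi_{h,t}\|^2\le n^{1/4}$. Define
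\begin{equation}\label{ridge}
\widehat U_n(x)=\min_{h\in\mathcal H_n}\ \min_{w\in\mathbb K}\ \frac1{N_B}\Big\{\sum_{t\in I_B}\big(Y_t-\langle w,\Phi_{h,t}\rangle\big)^2+\sqrt n\,\|w\|^2\Big\}.
\end{equation}
The inner minimum equals $N_B^{-1}\mathbf Y^\top(I+n^{-1/2}\Gamma_h)^{-1}\mathbf Y$, where $\mathbf Y=(Y_t)_{t\in I_B}$ and $\Gamma_h$ is the Gram matrix of $(\Phi_{h,t})_{t\in I_B}$. By polarization, $\Gamma_h$ can be computed from the distances $d_1(X_s,X_t)$.

\subsection{Hermite estimator}
For real $y$ and $v$, let
\begin{equation}\label{herm}
H_{2D}(y;v)=\sum_{j=0}^D\binom{2D}{2j}\kappa_j(-v)^jy^{2D-2j},\qquad \kappa_0=1.
\end{equation}
This is $(2D)!$ times the coefficient of $\lambda^{2D}$ in $e^{\lambda y-v\lambda^2/2}$. Consequently, for $u\ge0$,
\begin{equation}\label{hermid}
\E H_{2D}(y+\sqrt uZ;v)=H_{2D}(y;v-u),\qquad H_{2D}(y;-u)=\E(y+\sqrt uZ)^{2D}.
\end{equation}

We use a class $\mathcal Z_n$ of fitted sequences $z=(z_t)_{t\le n}$. An element is specified by $h\in\mathcal H_n$, an integer $1\le J\le\log n$, vectors $w_1,\dots,w_J\in\mathbb K$ of norm at most $n^{1/6}$, and widths $\omega_1,\dots,\omega_J\in\mathcal H_n$. To obtain $z_t$, start from $0$, project successively on the intervals
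\[
\big[\langle w_j,\Phi_{h,t}\rangle-\omega_j,\ \langle w_j,\Phi_{h,t}\rangle+\omega_j\big],\qquad j=1,\dots,J,
\]
and finally project on $[-\log n,\log n]$. Define
\begin{equation}\label{hest}
\widetilde U_n(x)=\inf_{z,v,D}\bigg\{v+\kappa_D^{-1/D}\Big(\frac1{N_B}\sum_{t\in I_B}H_{2D}(Y_t-z_t;v)+n^{-1/100}\Big)_+^{1/D}\bigg\}.
\end{equation}
The infimum is over $z\in\mathcal Z_n$, $v\in[0,\log n]$ and integers $1\le D\le\max(1,D_n/1000)$. For $D=1$, the infimum over $v$ is the mean squared residual plus $n^{-1/100}$. Larger values of $D$ separate the noise from the fitting error through their tails.

\section{Assumptions and main results}\label{main}

The basic assumptions are the following.
\begin{itemize}
\item[\textbf{(A1)}] Conditions \eqref{err} and \eqref{mar} hold.
\item[\textbf{(A2)}] Condition \eqref{erg} holds.
\item[\textbf{(A3)}] There are $A\ge1$ and positive functions $r_1,r_2$, regularly varying at infinity with negative indices, such that for all large $\ell$:
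\begin{itemize}
\item[(i)] some union of at most $e^{A\ell}$ balls of $d_1$-radius $r_1(\ell)$ has $\mu$-measure at least $1-e^{-\ell}$;
\item[(ii)] $\mu(B_2(x,r_2(\ell)))\ge e^{-A\ell}$ for every $x\in\mathcal C$.
\end{itemize}
\item[\textbf{(A4)}] For some $L>0$ and $\alpha,\beta\in(0,1]$, we have $|m|\le L$, $0\le U\le L$, and
\[
|m(x)-m(y)|\le Ld_1(x,y)^\alpha,\qquad |U(x)-U(y)|\le Ld_2(x,y)^\beta\qquad(x,y\in\mathcal E).
\]
\end{itemize}
From now on, $h_{k,n}=r_k(\log n)$ and $0<b\le a/(200A)$. The next conditions are assumed only where stated.
\begin{itemize}
\item[\textbf{(LC)}] The semi-metric $d_1$ is Hilbertian, the $d_2$-balls are convex, and $\mu$ is log-concave: $\mu(\lambda K+(1-\lambda)K')\ge\mu(K)^\lambda\mu(K')^{1-\lambda}$ for compact $K,K'$ and $0<\lambda<1$.
\item[\textbf{(G)}] Given $\G_{t-1}$, the error $\varepsilon_t$ is standard normal.
\item[\textbf{(S$_k$)}] For some $c_0>0$ and all large $\ell$, $\ \sup_{y\in\mathcal E}\mu(B_k(y,c_0r_k(\ell)))\le e^{-\ell}$.
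\end{itemize}

Assumption (A3) describes the logarithmic regime typical of functional data. Condition (LC) covers Gaussian processes and Karhunen--Lo\`eve expansions with jointly log-concave scores. By \eqref{erg}, the law of the curves may differ from $\mu$ by any density bounded above and below. No relation between $d_1$ and $d_2$ is imposed.

Conditions (S$_1$) and (S$_2$) say that the radii in (A3) are of the right order, and they are needed only for the lower bounds. Under (S$_k$), the requirement of \cite{DCB} that a ball of radius $h_k$ have probability much larger than $1/n$ forces $h_k\ge c_0h_{k,n}$ in \eqref{old}.

\subsection{Uniform consistency of the ridge estimator}

\begin{thm}\label{T1}
Under (A1)--(A4) and (LC),
\[
\sup_{x\in\mathcal C}|\widehat U_n(x)-U(x)|=\Oas\bigg(h_{2,n}^\beta+\Big(\frac{h_{1,n}}{\log n}\Big)^{2\alpha}\bigg).
\]
Under (A1)--(A4) alone, the left side is $\Oas(h_{2,n}^\beta+h_{1,n}^{2\alpha})$.
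\end{thm}

\begin{rem}
The same estimator attains the best order allowed by \eqref{old} in general and improves on it under (LC). A bound on the integrated error of an estimator of $m$ would not give this result. Such an error is logarithmic in $n$, whereas a window can have polynomially small probability. The proof approximates $m$ under the conditional law of each window.
\end{rem}

\subsection{Uniform consistency of the Hermite estimator}

\begin{thm}\label{T2}
Under (A1)--(A4), (G) and (LC),
\[
\sup_{x\in\mathcal C}|\widetilde U_n(x)-U(x)|=\Oas\bigg(h_{2,n}^\beta+\Big(\frac{h_{1,n}}{\log n}\Big)^{2\alpha}\Big(\frac{\log\log n}{\log n}\Big)^{(1-2\alpha)_+}\bigg).
\]
Under (A1)--(A4) and (G) alone, the left side is $\Oas(h_{2,n}^\beta+h_{1,n}^{2\alpha}/D_n)$.
\end{thm}

\begin{rem}
The change at $\alpha=1/2$ arises as follows. Under (LC), the fitting error has $L^{2D}$ norm at most of order $(Dh_{1,n}/\log n)^\alpha$, while the $L^{2D}$ norm of $Z$ is of order $\sqrt D$. The squared ratio is $(h_{1,n}/\log n)^{2\alpha}D^{2\alpha-1}$, and the sample allows $D$ up to the order of $D_n$.
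\end{rem}

\subsection{Minimax lower bounds}
Fix $\mu$, $L$, $\alpha$ and $\beta$. Let $\mathcal P$ be the set of models in which (A4) holds, the $X_t$ are independent with law $\mu$, no response is missing, and the errors are i.i.d., independent of the curves, with mean $0$, variance $1$ and $\E\varepsilon_t^4\le3$. Let $\mathcal P_G$ be the subset with normal errors. We say that $R_n$ is a \emph{lower rate} for a class $\mathcal Q$ if, for some $c>0$ and every $x\in\mathcal E$,
\[
\liminf_{n\to\infty}\ \inf_{U_n}\ \sup_{P\in\mathcal Q}P\big(|U_n-U(x)|\ge cR_n\big)\ge\frac12 .
\]
The infimum is over all estimators, which may depend on $\mu,L,\alpha,\beta$ and $x$.

\begin{thm}\label{T3}
\
\begin{itemize}
\item[(i)] Let $\mu$ satisfy (A3)(i) and (S$_1$). Then $(h_{1,n}/\log n)^{2\alpha}$ is a lower rate for $\mathcal P$, and $(h_{1,n}/\log n)^{2\alpha}D_n^{-(1-2\alpha)_+}$ is a lower rate for $\mathcal P_G$.
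\item[(ii)] Let $\mu$ satisfy (S$_2$). Then $h_{2,n}^\beta$ is a lower rate for $\mathcal P_G$, and hence for $\mathcal P$.
\item[(iii)] For each $\gamma>0$ there is a measure $\mu$ on a Hilbert space, with $d_1=d_2$ the norm distance and $\mathcal C$ the support of $\mu$, that satisfies (A3), (S$_1$) and (S$_2$) with $r_k(\ell)=\ell^{-1/\gamma}$ and has the following property. The sequence $h_{1,n}^{2\alpha}$ is a lower rate for $\mathcal P$, and $h_{1,n}^{2\alpha}/D_n$ is a lower rate for $\mathcal P_G$.
\end{itemize}
\end{thm}

\begin{rem}
A sum of two lower rates is a lower rate. The first bounds in Theorems \ref{T1} and \ref{T2} are therefore optimal for \emph{each} design satisfying (A3), (LC), (S$_1$) and (S$_2$). By (iii), condition (LC) cannot be dropped from them, and the second bounds are optimal in the worst case. The lower bounds hold for complete data, so no imputation scheme can improve any of these rates.
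\end{rem}

\section{Application to Gaussian curves}\label{examples}

Let $\mu$ be centered Gaussian, with Cameron--Martin unit ball $\mathbb B$, and let $\mathcal C$ lie in a multiple of $\mathbb B$. Suppose that $d_1,d_2$ come from seminorms and that $-\log\mu(B_k(0,h))\asymp h^{-\gamma_k}$ as $h\to0$. We check the assumptions with three classical Gaussian inequalities \cite{Bog}.

Choose $\varrho_k=C\ell^{-1/\gamma_k}$ with $\mu(B_k(0,\varrho_k))\ge e^{-\ell}$. The Cameron--Martin shift inequality gives $\mu(B_k(y,\varrho_k))\ge e^{-5\ell}$ for $y\in\sqrt{8\ell}\,\mathbb B$. In particular, at most $e^{5\ell}$ balls of $d_1$-radius $2\varrho_1$ cover $\sqrt{8\ell}\,\mathbb B$. The isoperimetric inequality gives
\[
\mu\big(B_1(0,\varrho_1)+\sqrt{8\ell}\,\mathbb B\big)\ge\PP\big(Z\le\sqrt{8\ell}-\sqrt{2\ell}\big)\ge1-e^{-\ell}.
\]
Thus (A3) holds with $A=5$ and $r_k=3\varrho_k$, so that $h_{k,n}\asymp(\log n)^{-1/\gamma_k}$. Anderson's inequality gives (S$_1$) and (S$_2$). Condition (LC) holds whenever $d_1$ is Hilbertian.

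\begin{exmp}
For Brownian motion with $d_1=d_2$ the $L^2[0,1]$ distance, $\gamma_1=\gamma_2=2$. The minimax rate for general errors is $(\log n)^{-\beta/2}+(\log n)^{-3\alpha}$. The unknown mean leaves the rate $(\log n)^{-\beta/2}$ unchanged if and only if $\alpha\ge\beta/6$, whereas \eqref{old} needs $\alpha\ge\beta/2$. With Gaussian errors, this rate is attained for every $\alpha>0$.
\end{exmp}

\begin{exmp}
Keep the Brownian design and $d_1$, and let $d_2$ depend on finitely many principal component scores. Then (A3)(ii) holds with $r_2(\ell)=\ell^{-K}$ for every $K>0$, and the mean determines the whole rate. For all $\alpha$ and $\beta$, the order $(\log n)^{-\alpha}$ allowed by \eqref{old} improves to the minimax rate $(\log n)^{-3\alpha}$. With Gaussian errors and $\alpha<1/2$, the minimax rate is $(\log n)^{-1-\alpha}(\log\log n)^{1-2\alpha}$.
\end{exmp}

\section{Discussion and future work}\label{discussion}

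Small-ball probabilities determine the part of the error that is due to the smoothness of $U$. They do not determine the cost of the unknown mean, which also depends on the geometry of the design and on the error law. Under our assumptions, dependence and missing responses do not change the rates.

These results have limits. We assume bounded operators, and \eqref{erg} is a condition on the whole space, so our assumptions do not contain those of \cite{DCB}. The bounds are logarithmic, and they give no improvement when both semi-metrics are finite-dimensional. The constants have not been optimized. The ridge estimator has a closed form, but \eqref{hest} is a nonconvex problem and serves here to identify the optimal rate. Natural next questions are a practical version of \eqref{hest}, and the exact rate for Gaussian curves when $d_1$ is the supremum distance.

\section*{Proof of main results}
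\setcounter{equation}{0}
\renewcommand{\theequation}{P.\arabic{equation}}

Regular variation gives $r_k(c\ell)\asymp r_k(\ell)$ for fixed $c$, and $(\log n)^{-C}\le h_{k,n}\le(\log n)^{-c}$ for large $n$. Negative powers of $n$ are therefore negligible in all our rates.

In the proofs of the upper bounds, $n$ runs over the powers of two, and \emph{eventually} means almost surely for all large such $n$. Markov's inequality and the Borel--Cantelli lemma give the following rule.
\begin{itemize}
\item[(R)] If for each $n$ we have at most $Cn^{a/8}$ random variables $S$ with $\E|S|\le Cn^{1-a/2}$, then eventually all of them satisfy $|S|\le n^{1-a/4}$.
\end{itemize}

Let $\mathcal B_n$ be the set of windows of those levels $h$ for which $|\mathcal C_h|\le n^b$. It is deterministic and has at most $Cn^b\log n$ elements. Put
\[
\mathcal B_n^*=\{B\in\mathcal B_n:\mu(B)\ge\theta n^{-b}/2\},\qquad \nu_B=\mu(\cdot\,|B),\qquad
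\|y\|_{p,B}=\Big(\frac1{N_B}\sum_{t\in I_B}|y_t|^p\Big)^{1/p}.
\]
We write $m_t=m(X_t)$ and $U_t=U(X_t)$.

\begin{lem}\label{Lav}
Assume (A1)--(A3). For each $B\in\mathcal B_n^*$, fix at most $C\log n$ deterministic Borel functions $g$ with $0\le g\le Cn^{a/2}$. Eventually the following hold.
\begin{itemize}
\item[(i)] The level $\widehat h$ exists, $\widehat h\le Ch_{2,n}$, and all windows of level $\widehat h$ belong to $\mathcal B_n^*$.
\item[(ii)] For every $B\in\mathcal B_n^*$ and each of its functions, $N_B^{-1}\sum_{t\in I_B}g(X_t)\le C\nu_B(g)+n^{-b}$.
\end{itemize}
\end{lem}

\begin{proof}
Apply (R) to the deviations in \eqref{erg} for the functions $\one_B$ and $g\one_B$. Apply it also to the martingales $\sum_t\one_B(X_t)\{\delta_t-\PP(\delta_t=1|\F_{t-1},X_t)\}$, whose $L^2$ norms are at most $\sqrt n$. Eventually, for all $B\in\mathcal B_n$ and all the given $g$,
\[
\theta^2n\mu(B)-2n^{1-a/4}\le N_B\le\frac{n\mu(B)}\theta+n^{1-a/4},\qquad
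\sum_{t\in I_B}g(X_t)\le\frac{n\mu(g\one_B)}\theta+n^{1-a/4}.
\]
Hence $N_B\ge n^{1-b}$ implies $B\in\mathcal B_n^*$. Also, $B\in\mathcal B_n^*$ implies $N_B\ge\theta^2n\mu(B)/2$, which gives (ii).

Now let $\ell=b\log n/(2A)$, and take $h\in\mathcal H_n$ with $2r_2(\ell)\le h<4r_2(\ell)$. The balls $B_2(y,r_2(\ell))$, $y\in\mathcal C_h$, are disjoint and have measure at least $n^{-b/2}$. So $|\mathcal C_h|\le n^{b/2}$, and every window of level $h$ has $N_B\ge\theta^2n^{1-b/2}/2\ge n^{1-b}$. Thus $\widehat h\le h\le Ch_{2,n}$.
\end{proof}

The next lemma is the only place where log-concavity is used. It is proved in the Appendix.

\begin{lem}\label{Lapp}
Let $d_1$ be Hilbertian, let $\nu$ be a log-concave probability measure on $\mathcal E$, and let $m$ satisfy (A4). Let $k\ge1$ be an integer, $ke^{-k/2}\le h\le k$ and $0<\eta\le1$. Put $G=\{x:\nu(B_1(x,h))\ge\eta\}$. There are absolute constants $C_0,C_1$ and Borel functions $u_0,\dots,u_k$, bounded by $\Lambda=C_0Le^{7k}\eta^{-2}$, such that:
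\begin{itemize}
\item[(i)] $\int_G(m-u_0)^2d\nu\le C_1^2L^2(h/k)^{2\alpha}$;
\item[(ii)] $\nu\{x\in G:|m(x)-u_j(x)|>C_1L(jh/k)^\alpha\}\le2e^{-j}$ for $1\le j\le k$;
\item[(iii)] for every $j$, every $y\in\mathcal E$ and every $0<s'\le h^2/k$, there is $w\in L^2(\Omega')$ with $\|w\|\le\Lambda$ and $u_j(x)=\langle w,\Psi(T(x-y)/\sqrt{s'})\rangle$ for all $x\in\mathcal E$.
\end{itemize}
\end{lem}

\begin{lem}\label{Lfit}
Assume (A1)--(A4). Put $\Delta_p=(ph_{1,n}/\log n)^\alpha$ if (LC) holds, and $\Delta_p=h_{1,n}^\alpha$ otherwise. For large $n$ there is a deterministic $h\in\mathcal H_n$ with the following properties.
\begin{itemize}
\item[(i)] For each $B\in\mathcal B_n^*$ there is a random $w_B\in\mathbb K$ with $\|w_B\|\le n^{1/6}$, such that $m_t^B=\langle w_B,\Phi_{h,t}\rangle$ is a Borel function of $X_1,\dots,X_t$ bounded by $Cn^{a/4}$. Eventually $\|m-m^B\|_{2,B}\le C\Delta_2$ for all $B\in\mathcal B_n^*$.
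\item[(ii)] Eventually, for each $B\in\mathcal B_n^*$ there is $z\in\mathcal Z_n$ such that
\[
\|m-z\|_{p,B}\le C\Delta_p+Cn^{-b/p}\log n\qquad\text{for all }p\ge2 .
\]
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: regular times.} Let $k$ be the power of two in $[2b\log n,4b\log n)$. Take $h\in\mathcal H_n$ with $2r_1(k)\le h<4r_1(k)$, so that $h\asymp h_{1,n}$. Let $O_i=B_1(c_i,r_1(k))$ be the balls given by (A3)(i) for $\ell=k$. There are at most $e^{Ak}\le n^{a/50}$ of them. Put $\eta=e^{-(A+1)k}\ge n^{-a/25}$ and $n_0=\lfloor n^{1/4}\rfloor$.

By \eqref{erg}, the probability that $|n_0^{-1}\sum_{t\le n_0}\one_{O_i}(X_t)-\mu_{n_0}(O_i)|\ge\theta\eta$ for some $i$ is at most $Cn^{a/50+a/25-a/4}$. This is summable over powers of two. So eventually every $O_i$ with $\mu(O_i)\ge\eta$ contains one of $X_1,\dots,X_{n_0}$.

Fix $B\in\mathcal B_n^*$. Call $O_i$ \emph{heavy} if $\mu(O_i\cap B)\ge\eta$. Call $t$ \emph{regular} if $\iota_h(t)\le n_0$ and $d_1(X_{\iota_h(t)},c_i)\le2h$ for some heavy $O_i$. Each $O_i$ has diameter at most $h$. Hence, eventually, $t$ is regular whenever $X_t$ lies in a heavy ball. The complement of the union of the heavy balls has $\nu_B$-measure at most $2e^{-k}/\mu(B)\le Cn^{-b}$. By Lemma \ref{Lav}(ii), eventually
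\begin{equation}\label{irr}
|\{t\in I_B:t\text{ is not regular}\}|\le Cn^{-b}N_B\qquad\text{for all }B\in\mathcal B_n^* .
\end{equation}
Let $\mathcal I$ be the set of indices $i\le n_0$ such that $X_i$ is within $2h$ of the center of a heavy ball. Then $t$ is regular exactly when $\iota_h(t)\in\mathcal I$.

\emph{Step 2: the general case.} Let $w_B$ have the constant $m(X_i)$ in each coordinate $i\in\mathcal I$, and zero elsewhere. Then $\|w_B\|\le Ln^{1/8}$. We have $|m_t-m_t^B|\le Lh^\alpha$ at regular times, and $m_t^B=0$ at the others. With \eqref{irr}, this gives (i). For (ii), take $J=1$, $w_1=w_B$ and $\omega_1=1/n$, and bound $|m_t-z_t|$ by $2\log n$ at irregular times.

\emph{Step 3: the log-concave case.} Since $B$ is convex, $\nu_B$ is log-concave. Apply Lemma \ref{Lapp} to $\nu_B$ with parameters $k$, $4h$ and $\eta$. The set $G$ and the functions $u_j$ are deterministic, and
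\[
\Lambda=C_0Le^{(2A+9)k}\le Cn^{44Ab}\le Cn^{a/4}.
\]
If $t$ is regular, then $B_1(X_t,4h)$ contains a heavy ball, so $X_t\in G$.

Use part (iii) of that lemma with $s'=4h^2/\log n$ and $y=X_i$ to fill each coordinate $i\in\mathcal I$. This gives vectors $w_{B,j}\in\mathbb K$ with
\[
\|w_{B,j}\|\le n^{1/8}\Lambda\le n^{1/6},\qquad \langle w_{B,j},\Phi_{h,t}\rangle=u_j(X_t)\one\{t\text{ is regular}\}.
\]
Take $w_B=w_{B,0}$. Then (i) follows from \eqref{irr}, Lemma \ref{Lapp}(i), and Lemma \ref{Lav}(ii) with $g=(m-u_0)^2\one_G$.

For (ii), form $z$ from the vectors $w_{B,j}$, $j=1,2,4,\dots,k$, in this order. Choose the width $\omega_j\in\mathcal H_n$ between $C_1L(4jh/k)^\alpha$ and twice that number. Say that level $j$ \emph{fails} at a regular time $t$ if $|m_t-u_j(X_t)|>\omega_j$. By Lemmas \ref{Lapp}(ii) and \ref{Lav}(ii), eventually level $j$ fails at no more than $(Ce^{-j}+n^{-b})N_B$ times in $I_B$.

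Suppose that no level from $j$ onward fails at a regular time $t$. The projection at level $j$ lands within $2\omega_j$ of $m_t$. All later projections are on intervals containing $m_t$, so $|m_t-z_t|\le2\omega_j$. At every time we have $|m_t-z_t|\le2\log n$. Classifying the regular times by their last failing level, and using \eqref{irr} and $e^{-k}\le n^{-b}$, we get
\[
\|m-z\|_{p,B}^p\le(2\omega_1)^p+C\sum_{j=1,2,4,\dots,k/2}(2\omega_{2j})^pe^{-j}+C(2\log n)^pn^{-b}.
\]
Since $j^{\alpha p}e^{-j/2}\le p^{\alpha p}$, the first two terms are at most $C^p(ph/k)^{\alpha p}$. This proves (ii).
\end{proof}

\subsection*{Proof of Theorem \ref{T1}}
Put $e_t=\sqrt{U_t}\,\varepsilon_t$. For $B\in\mathcal B_n^*$ and $h\in\mathcal H_n$, let
\[
S_1=\sum_{t\in I_B}(e_t^2-U_t),\quad S_2=\sum_{t\in I_B}e_tm_t,\quad S_3=\sum_{t\in I_B}e_tm_t^B,\quad
S_{4,h}=\frac1{\sqrt n}\Big\|\sum_{t\in I_B}e_t\Phi_{h,t}\Big\|^2 .
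\]
The variables $\one\{t\in I_B\}$, $m_t$, $U_t$, $m_t^B$ and $\Phi_{h,t}$ are $\G_{t-1}$-measurable, so all four sums are martingales. For martingale differences $\xi_t$ and $1\le p\le2$, one has $\E|\sum\xi_t|^p\le2\sum\E|\xi_t|^p$ \cite{vBE}. With $p=q/2$, this gives $\E|S_1|\le Cn^{2/q}\le Cn^{1-a}$. Orthogonality gives $\E|S_2|+\E|S_3|\le Cn^{1/2+a/4}$ and $\E S_{4,h}\le Ln^{3/4}$. By (R), eventually all these variables are at most $n^{1-a/4}$ in absolute value.

For every $h$ and $w$, the expression in braces in \eqref{ridge} is at least
\[
\sum_{t\in I_B}e_t^2+2S_2-2\Big\langle w,\sum_{t\in I_B}e_t\Phi_{h,t}\Big\rangle+\sqrt n\|w\|^2\ \ge\ \sum_{t\in I_B}U_t+S_1+2S_2-S_{4,h}.
\]
For the pair $(h,w_B)$ of Lemma \ref{Lfit}(i), it is at most
\[
\sum_{t\in I_B}U_t+S_1+2S_2-2S_3+CN_B\Delta_2^2+n^{5/6}.
\]
The selected windows belong to $\mathcal B_n^*$ and have $N_B\ge n^{1-b}$. Eventually, therefore,
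\[
\Big|\widehat U_n(x)-\frac1{N_B}\sum_{t\in I_B}U_t\Big|\le C\Delta_2^2+Cn^{b-a/4}\qquad\text{for all }x\in\mathcal C .
\]
Finally, $|U_t-U(x)|\le L(2\widehat h)^\beta\le Ch_{2,n}^\beta$ for $t\in I_B$, by Lemma \ref{Lav}(i). Both statements follow. \qed

\medskip
Theorem \ref{T2} needs a law of large numbers that is uniform over $\mathcal Z_n$. Put
\[
\mathcal T_B(z,v,D)=\frac1{N_B}\sum_{t\in I_B}H_{2D}(m_t-z_t;v-U_t).
\]

\begin{lem}\label{Lunif}
Assume (A4) and (G). Eventually, for all $B\in\mathcal B_n$ with $N_B\ge n^{1-b}$ and all $(z,v,D)$ allowed in \eqref{hest},
\[
\Big|\frac1{N_B}\sum_{t\in I_B}H_{2D}(Y_t-z_t;v)-\mathcal T_B(z,v,D)\Big|\le n^{-1/100}.
\]
\end{lem}

\begin{proof}
By \eqref{herm}, $|H_{2D}(y;v)|\le\E(|y|+\sqrt{|v|}\,|Z|)^{2D}$. The partial derivatives in $y$ and $v$ satisfy the same bound with exponents $2D-1$ and $2D-2$ and an extra factor of at most $2D^2$. On the region $|y|\le C\log n$, $|v|\le\log n$, the polynomial and these two derivatives are thus bounded, for large $n$, by $(\log n)^{3D}\le K:=n^{3/1000}$. Eventually $\max_{t\le n}|\varepsilon_t|\le\log n$, so all the arguments in the lemma lie in such a region.

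\emph{Step 1: a finite family.} Let $\zeta=n^{-1/24}$. For $h\in\mathcal H_n$ and $\sigma\in\{-1,0,1\}^n$, put
\[
w_t^\sigma=\zeta n^{-1/4}\sum_{s<t}\sigma_s\Phi_{h,s}.
\]
Given $w$ with $\|w\|\le n^{1/6}$, choose $\sigma$ recursively. Let $\sigma_t$ be the sign of $\langle w-w_t^\sigma,\Phi_{h,t}\rangle$ if this number exceeds $\zeta$ in absolute value, and let $\sigma_t=0$ otherwise. Each nonzero $\sigma_t$ decreases $\|w-w_t^\sigma\|^2$ by at least $\zeta^2n^{-1/4}=n^{-1/3}$. Hence $\sigma$ has at most $n^{2/3}$ nonzero entries.

Let $\mathcal Z_n'$ be defined like $\mathcal Z_n$, with each $\langle w_j,\Phi_{h,t}\rangle$ replaced by $\langle w_t^{\sigma(j)},\Phi_{h,t}\rangle$, where $\sigma(j)$ is any vector with at most $n^{2/3}$ nonzero entries. This family has a deterministic index set of size at most $\exp(Cn^{2/3}\log^2n)$. For each index, $z_t'$ is $\G_{t-1}$-measurable. The projection of a point on an interval is $1$-Lipschitz in the point and the two endpoints jointly, for the maximum norm. So for each $z\in\mathcal Z_n$ there is $z'\in\mathcal Z_n'$ with $|z_t-z_t'|\le\zeta$ at all but $n^{2/3}\log n$ times.

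\emph{Step 2: concentration.} Fix $B$, $D$, an index of $\mathcal Z_n'$, and $v'\in\zeta\mathbb Z\cap[0,\log n]$. The variables
\[
\xi_t=\one\{t\in I_B\}\,H_{2D}(Y_t-z_t';v')\,\one\{|\varepsilon_t|\le\log n\}
\]
are bounded by $K$. The conditional second moment of $H_{2D}(Y_t-z_t';v')$ is at most $K^2$. By (G), \eqref{hermid} and the Cauchy--Schwarz inequality,
\[
\big|\E(\xi_t|\G_{t-1})-\one\{t\in I_B\}H_{2D}(m_t-z_t';v'-U_t)\big|\le K\,\PP(|Z|>\log n)^{1/2}\le1/n .
\]
Azuma's inequality gives
\[
\PP\Big(\Big|\sum_{t\le n}\{\xi_t-\E(\xi_t|\G_{t-1})\}\Big|>Kn^{7/8}\Big)\le2\exp(-n^{3/4}/8).
\]
This remains summable after a union bound over $B$, $D$, $z'$ and $v'$. Passing from $(z,v)$ to a nearby $(z',v')$, we find that the quantity in the lemma is eventually at most
\[
\frac{Kn^{7/8}+1+4Kn^{2/3}\log n}{n^{1-b}}+4K\zeta\le n^{-1/100}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{T2}}
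Let $B$ be the window selected for $x$, and let $u_-=\inf_BU$ and $u_+=\sup_BU$. Eventually $u_+-u_-\le Ch_{2,n}^\beta$. By Lemma \ref{Lunif}, the expression in parentheses in \eqref{hest} lies between $\mathcal T_B(z,v,D)$ and $\mathcal T_B(z,v,D)+2n^{-1/100}$.

\emph{Lower bound.} If $v\le u_-$, every term of the expansion \eqref{herm} of $H_{2D}(m_t-z_t;v-U_t)$ is nonnegative. The term $j=D$ gives $\mathcal T_B(z,v,D)\ge\kappa_D(u_--v)^D$. The expression in braces in \eqref{hest} is then at least $u_-$. This is also true when $v>u_-$. Hence $\widetilde U_n(x)\ge u_-$.

\emph{Upper bound.} Take $v=u_-$, and take $z$ from Lemma \ref{Lfit}(ii). By \eqref{hermid} and Minkowski's inequality,
\[
\mathcal T_B(z,u_-,D)^{1/(2D)}\le\|m-z\|_{2D,B}+\kappa_D^{1/(2D)}\sqrt{u_+-u_-}.
\]
We use $\kappa_D^{1/D}\ge D/e$, the subadditivity of $y\mapsto y^{1/D}$, and $b\le1/100$. Together with the lower bound, this shows that eventually, for all $x\in\mathcal C$ and every allowed $D$,
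\begin{equation}\label{key}
|\widetilde U_n(x)-U(x)|\le C\Big(h_{2,n}^\beta+\frac{\Delta_{2D}^2}D+n^{-b/D}\log^2n\Big).
\end{equation}
If (LC) holds and $\alpha\ge1/2$, take $D=1$. In the other cases take $D=\lfloor c_1D_n\rfloor$, with a constant $c_1\le1/1000$. The last term in \eqref{key} is then at most $(\log n)^{2-b/c_1}$, which is $o(h_{2,n}^\beta)$ if $c_1$ is small enough. The middle term is of order $(h_{1,n}/\log n)^{2\alpha}D_n^{2\alpha-1}$ under (LC), and of order $h_{1,n}^{2\alpha}/D_n$ otherwise. \qed

\medskip
The lower bounds use two more lemmas. The first constructs a Lipschitz function whose values on the sample look like independent noise. Let $\Xi_1,\Xi_2,\dots$ be independent with the logistic distribution function $F(y)=1/(1+e^{-y})$, and independent of the curves.

\begin{lem}\label{Lfield}
Let the $X_t$ be independent with a law $\mu$ satisfying (A3)(i) and (S$_1$). There are $\rho\asymp h_{1,n}/\log n$ and a random function $\Xi:\mathcal E\to\mathbb R$, independent of the curves and $(2/\rho)$-Lipschitz for $d_1$, such that the laws of $(X_t,\Xi(X_t))_{t\le n}$ and $(X_t,\Xi_t)_{t\le n}$ are at total variation distance $O(1/n)$.
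\end{lem}

\begin{proof}
Let $h=c_0r_1(3\log n)/4$. By regular variation there is a constant $K\ge2$ with $r_1(K\log n)\le h$ for large $n$. So there are $N\le n^{AK}$ balls $B_1(c_i,h)$ whose union has measure at least $1-n^{-2}$. Put $\rho=h/\{(AK+2)\log n\}$. With independent standard Gumbel variables $G_i^+,G_i^-$, define
\[
\Xi(x)=\max_{i\le N}\Big\{G_i^+-\frac{d_1(x,c_i)}\rho\Big\}-\max_{i\le N}\Big\{G_i^--\frac{d_1(x,c_i)}\rho\Big\}.
\]
This function is $(2/\rho)$-Lipschitz.

With probability $1-O(1/n)$, every $X_t$ lies in one of the balls and, by (S$_1$), the $X_t$ are at mutual distances greater than $4h$. Condition on such a sample. The sets $\{i:d_1(X_t,c_i)\le2h\}$ are then nonempty and disjoint. Let $\Xi_t^\circ$ be obtained from $\Xi(X_t)$ by restricting both maxima to the $t$-th set.

For real numbers $y_i$, the variable $\max_i(G_i^++y_i)$ is a standard Gumbel variable shifted by $\log\sum_ie^{y_i}$, and the maximum is attained at $i$ with probability proportional to $e^{y_i}$. The difference of two independent standard Gumbel variables is logistic. Hence the $\Xi_t^\circ$ are independent and logistic. Moreover, the conditional probability that $\Xi_t^\circ\ne\Xi(X_t)$ is at most $2Ne^{-h/\rho}\le2n^{-2}$. A union bound over $t$ finishes the proof.
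\end{proof}

\begin{lem}\label{Lmom}
For every integer $D\ge1$ there is an odd increasing function $\chi$ such that, with an absolute constant $C$,
\[
|\chi|\le C\sqrt D,\qquad |\chi(y)-\chi(y')|\le CD^{(1/2-\alpha)_+}|y-y'|^\alpha\quad(0<\alpha\le1),
\]
and $V=\chi(\Xi_1)$ has the following property. If $Z$ is independent of $V$ and $0<\tau\le\sigma/2$, the law of $\sigma Z+\tau V$ is within $(\tau/\sigma)^D$ of $\mathcal N(0,\sigma^2+\tau^2)$ in total variation.
\end{lem}

\begin{proof}
Let $\mathsf L_j$ be the Legendre polynomials. They satisfy $|\mathsf L_j|\le1$ on $[-1,1]$ and $|\mathsf L_j(y)|\le(2|y|)^j$ for $|y|\ge1$. For $K\ge1$, put $a_j=\E[\mathsf L_j(Z/\sqrt D)\one\{|Z|>K\sqrt D\}]$ and
\[
f(y)=\varphi(y)\one\{|y|\le K\sqrt D\}+\one\{|y|\le\sqrt D\}\sum_{j=0}^D\frac{2j+1}{2\sqrt D}\,a_j\mathsf L_j(y/\sqrt D).
\]
The function $f$ is even. By orthogonality, $f$ and $\varphi$ have the same integral against every polynomial of degree at most $D$. The Cauchy--Schwarz inequality and $\kappa_D\le D^D$ give $|a_j|\le\sqrt2\,2^De^{-K^2D/4}$. So the second term of $f$ is at most $(D+1)^22^De^{-K^2D/4}\le\varphi(\sqrt D)/2$ in absolute value, if $K$ is a large absolute constant. Thus $f$ is a probability density on $[-K\sqrt D,K\sqrt D]$, and it lies between $\varphi/2$ and $3\varphi/2$ there.

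Let $\chi$ be the increasing map that sends the logistic law to $f$. Since $F'=F(1-F)$, the bound on Mills' ratio gives, almost everywhere,
\[
\chi'\le\frac{\min(F,1-F)}{f(\chi)}\le\frac{3\,\PP(Z>|\chi|)}{\varphi(\chi)}\le\frac C{1+|\chi|}.
\]
So $\chi+\chi|\chi|/2$ is $C$-Lipschitz. As $u|u|-u'|u'|\ge(u-u')^2/2$ for $u\ge u'$, we obtain
\[
|\chi(y)-\chi(y')|\le C\min\big\{|y-y'|,\ |y-y'|^{1/2},\ \sqrt D\big\}\le CD^{(1/2-\alpha)_+}|y-y'|^\alpha .
\]

Finally, divide the densities of $\sigma Z+\tau V$ and $\mathcal N(0,\sigma^2+\tau^2)$ by that of $\sigma Z$, and expand the ratios in Hermite polynomials. By the Cauchy--Schwarz inequality and Parseval's identity, the squared $L^1$ distance between the two densities is at most
\[
\sum_{j>D}(\tau/\sigma)^{2j}\frac{(\E V^j-\E Z^j)^2}{j!}\le\sum_{j>D}(\tau/\sigma)^{2j}\le(\tau/\sigma)^{2D}.
\]
Here we used $0\le\E V^j\le\frac32\E Z^j$ and $(\E Z^j)^2\le j!$.
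\end{proof}

\subsection*{Proof of Theorem \ref{T3}}
We use the usual testing argument. Suppose that two mixtures of models in $\mathcal Q$ are at total variation distance $o(1)$, that $U(x)$ is constant under each, and that the two values differ by at least $cR_n$. Then $R_n$ is a lower rate for $\mathcal Q$. Put $\sigma^2=L/2$.

\emph{(i), general errors.} Take $\Xi$ and $\rho$ from Lemma \ref{Lfield}. The variable $V=\tanh(\Xi_1/2)=2F(\Xi_1)-1$ is uniform on $[-1,1]$. In the first mixture, let
\[
m=\tau\tanh(\Xi/2),\qquad\tau=L\rho^\alpha/2,\qquad U\equiv\sigma^2,
\]
with normal errors. Then $|m(y)-m(y')|\le\tau\min\{2,d_1(y,y')/\rho\}\le Ld_1(y,y')^\alpha$, so (A4) holds for large $n$. In the second model, let $m=0$ and $U\equiv\sigma^2+\tau^2/3$, and let the errors have the standardized law of $\sigma Z+\tau V$. Their fourth moment is at most $3$, because the uniform law has a negative fourth cumulant. By Lemma \ref{Lfield}, the two laws of the sample are at distance $O(1/n)$. The variances differ by $\tau^2/3\asymp(h_{1,n}/\log n)^{2\alpha}$.

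\emph{(i), Gaussian errors.} Let $D=\lceil K'D_n\rceil$ for a constant $K'$, and take $\chi$ from Lemma \ref{Lmom}. In the first mixture, let
\[
m=\tau\chi(\Xi),\qquad\tau=c\rho^\alpha D^{-(1/2-\alpha)_+},\qquad U\equiv\sigma^2 .
\]
The H\"older condition holds if $c$ is small, and $|m|\le C(\rho D)^\alpha\to0$. In the second model, let $m=0$ and $U\equiv\sigma^2+\tau^2$. The errors are normal in both.

For large $n$ we have $\tau/\sigma\le(\log n)^{-c'}$, where $c'>0$ does not depend on $K'$. Take $K'=2/c'$, so that $(\tau/\sigma)^D\le n^{-2}$. By Lemmas \ref{Lfield} and \ref{Lmom}, the two laws of the sample are at distance $O(1/n)$. The variances differ by $\tau^2$, which has the stated order.

\emph{(ii)} Let $h=c_0r_2(2\log n)$ and $m=0$, with normal errors. Compare $U\equiv\sigma^2$ with $U=\sigma^2+\sigma^2(h^\beta-d_2(x,\cdot)^\beta)_+$. Both satisfy (A4). The two samples can be coupled to agree unless some $X_t$ falls in $B_2(x,h)$, which has probability at most $1/n$. The values at $x$ differ by $\sigma^2h^\beta\asymp h_{2,n}^\beta$.

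\emph{(iii)} Let $(e_{j,i})$ be an orthonormal family. Let $\mu$ be the law of $\sum_{j\ge1}2^{-j}e_{j,I_j}$, where the $I_j$ are independent and $I_j$ is uniform on $\{1,\dots,\lceil\exp(2^{\gamma j})\rceil\}$. Fixing $I_1,\dots,I_j$ divides the support into $N_j$ cells of equal measure, with $2^{\gamma j}\le\log N_j\le C2^{\gamma j}$. Each cell has diameter at most $2^{-j}$, and distinct cells are at distance at least $\sqrt2\,2^{-j}$. Taking the least $j$ with $2^{-j}\le\ell^{-1/\gamma}$ verifies (A3), and also (S$_1$) and (S$_2$) with $c_0=1/4$.

Now take the least $j$ with $2^{\gamma j}\ge3\log n$, so that $2^{-j}\asymp h_{1,n}$. The curves fall in distinct cells with probability at least $1-1/n$. Let $V$ be uniform on $[-1,1]$ for the class $\mathcal P$. For $\mathcal P_G$, let $V$ be as in Lemma \ref{Lmom} with $D=\lceil K'D_n\rceil$. On each cell, let $m$ equal an independent copy of $\tau V$, where $\tau=L2^{-j\alpha}/(2\|V\|_\infty)$.

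This function satisfies (A4) on the support. It extends to the whole space by McShane's formula, followed by truncation at $\pm L$. Here too $\tau/\sigma\le(\log n)^{-c'}$ with $c'$ independent of $K'$, so the two comparisons in (i) apply. The gap in the variance is at least $ch_{1,n}^{2\alpha}$ for $\mathcal P$ and at least $ch_{1,n}^{2\alpha}/D_n$ for $\mathcal P_G$. \qed

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use three published facts.
\begin{itemize}
\item[(F1)] A finite-dimensional continuous linear image of a log-concave probability measure is log-concave, and has a log-concave density on the affine hull of its support \cite{Bor}.
\item[(F2)] Let a probability measure on $\mathbb R^d$ have a density proportional to a log-concave function times $e^{-|x-y|^2/(2t)}$. Then every $1$-Lipschitz function $g$ satisfies $\|g-\E g\|_p\le C\sqrt{pt}$ for $p\ge2$, with $C$ absolute. This follows from the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{BGL}.
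\item[(F3)] Let $\xi$ have a log-concave density on $\mathbb R^d$, and let $W$ be an independent standard Brownian motion. For $g(\xi)\in L^2$, put $\Upsilon(t)=\|\E(g(\xi)|\xi+W_t)\|_2$. Then $\Upsilon(t)\le\Upsilon(0)^{1-t/s}\Upsilon(s)^{t/s}$ for $0\le t\le s$. This is \cite[Theorem 2.4]{KP} for $g$ in the Sobolev space $H^1$ of the law of $\xi$. It extends to $L^2$ by density, since conditional expectation is a contraction.
\end{itemize}

\noindent\textbf{Proof of Lemma \ref{Lapp}.}
Put $s=h^2/k$ and $\rho=h/k$, so that $s=k\rho^2$ and $e^{-k/2}\le\rho\le1$. Let $\epsilon_j=C_0Le^{-j/2}\rho^\alpha$, where $C_0\ge1$ is fixed in Step 3. Note that $Le^{-k}\le Le^{-j/2}\rho^\alpha$ for $j\le k$.

\emph{Step 1: reduction to finite dimension.} By McShane's formula and truncation, $m=f\circ T$ for a function $f$ on $\mathbb H$ that is bounded by $L$ and $\alpha$-H\"older with constant $L$. By dominated convergence, there is an orthogonal projection $\Pi$ of finite rank with $\|m-f\circ\Pi T\|_{L^2(\nu)}\le Le^{-k}$.

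Let $\mathcal S$ be the affine hull of the support of the image of $\nu$ under $\Pi T$, and let $\pi(x)$ be the orthogonal projection of $Tx$ on $\mathcal S$. Then $\pi=\Pi T$ holds $\nu$-almost everywhere, and $|\pi(x)-\pi(y)|\le d_1(x,y)$. If $\mathcal S$ is a point, constant functions $u_j$ prove the lemma. Otherwise identify $\mathcal S$ isometrically with $\mathbb R^d$. By (F1), $\xi=\pi(X)$ has a log-concave density when $X\sim\nu$.

\emph{Step 2: smoothing.} Put $\xi_i=\xi+W_{i\rho^2}$ and $F_i=\E(f(\xi)|\xi_i)$ for $0\le i\le k$. We claim that
\begin{equation}\label{post}
\|f(\xi)-F_i\|_p\le CL\big(\rho\sqrt{ip}\big)^\alpha\qquad(p\ge2,\ i\ge1).
\end{equation}
Let $r=\rho\sqrt{ip}$. The function $x\mapsto\inf_y\{f(y)+Lr^{\alpha-1}|x-y|\}$ is $Lr^{\alpha-1}$-Lipschitz and is uniformly within $Lr^\alpha$ of $f$. Applying (F2) to it, under the conditional law of $\xi$ given $\xi_i$, proves \eqref{post}.

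Define $f_j$ by $f_j(\xi)=\E(F_j|\xi)$, so that $f_0=f$. By Jensen's inequality, \eqref{post} with $p=2j$, and Markov's inequality,
\begin{equation}\label{tail}
\PP\big(|f(\xi)-f_j(\xi)|>CL(j\rho)^\alpha\big)\le e^{-j}\qquad(1\le j\le k).
\end{equation}

\emph{Step 3: approximation of $f_j$ by a Gaussian convolution.} Let $P_t\psi(x)=\E\psi(x+W_t)$. Let $Q$ be the contraction from $L^2(\mathrm{law}(\xi))$ to $L^2(\mathrm{law}(\xi_k))$ given by $Qg(\xi_k)=\E(g(\xi)|\xi_k)$. Its adjoint is $P_s$. Fix $j$, and put
\[
g=(I+e^{2k}P_sQ)^{-1}f_j,\qquad\psi_j=e^{2k}Qg .
\]
Then $f_j=g+P_s\psi_j$, and
\[
\Theta^2:=\langle f_j,g\rangle=\|g\|^2+e^{2k}\|Qg\|^2 .
\]
Let $G_i=\E(g(\xi)|\xi_i)$. We have $\|G_0\|_2\le\Theta$ and $\|G_k\|_2\le e^{-k}\Theta$. By (F3), $\|G_i\|_2\le e^{-i}\Theta$ for all $i\le k$.

By the Markov property, $(F_i)$ and $(G_i)$ are reverse martingales for the $\sigma$-fields $\sigma(\xi_i,\dots,\xi_k)$. In particular, $\|F_i-F_{i+1}\|_2\le\|f(\xi)-F_{i+1}\|_2$ and $\|G_i-G_{i+1}\|_2\le\|G_i\|_2$. Orthogonality of the increments and \eqref{post} give
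\begin{align*}
\Theta^2=\E F_jG_j&=\E F_kG_k+\sum_{i=j}^{k-1}\E(F_i-F_{i+1})(G_i-G_{i+1})\\
&\le\Theta\Big(Le^{-k}+CL\rho^\alpha\sum_{i\ge j}\sqrt{i+1}\,e^{-i}\Big)\le\Theta\epsilon_j,
\end{align*}
if the absolute constant $C_0$ is large enough. Therefore
\begin{equation}\label{l2}
\|f_j(\xi)-P_s\psi_j(\xi)\|_2\le\epsilon_j,\qquad\|\psi_j(\xi_k)\|_2\le e^k\epsilon_j .
\end{equation}

\emph{Step 4: truncation.} Put $\bar\psi_j=\psi_j\one\{|\psi_j|\le\Lambda\}$, $\ \vartheta=\psi_j-\bar\psi_j$ and $u_j=(P_s\bar\psi_j)\circ\pi$. Then $|u_j|\le\Lambda$.

Let $d_1(x,y)\le h$. Under $\mathcal N(\pi(y),sI)$, the likelihood ratio of $\mathcal N(\pi(x),sI)$ has third moment $\exp(3|\pi(x)-\pi(y)|^2/s)\le e^{3k}$. H\"older's inequality gives
\[
\{P_s|\vartheta|(\pi(x))\}^{3/2}\le e^{3k/2}\,P_s(|\vartheta|^{3/2})(\pi(y)).
\]
For $x\in G$, average this over $y\in B_1(x,h)$ with respect to $\nu$. By \eqref{l2} and $\Lambda\ge\epsilon_je^{7k}\eta^{-2}$,
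\[
\{P_s|\vartheta|(\pi(x))\}^{3/2}\le\frac{e^{3k/2}}\eta\,\E|\vartheta(\xi_k)|^{3/2}\le\frac{e^{7k/2}\epsilon_j^2}{\eta\sqrt\Lambda}\le\epsilon_j^{3/2}.
\]
Combining this with Step 1 and \eqref{l2}, we see that
\[
\int_G\big\{m-u_j-(f-f_j)\circ\pi\big\}^2d\nu\le9\epsilon_j^2 .
\]
For $j=0$, this is (i). For $j\ge1$, Chebyshev's inequality shows that the expression in braces exceeds $3C_0L\rho^\alpha$ in absolute value on a subset of $G$ of measure at most $e^{-j}$. With \eqref{tail}, this proves (ii).

\emph{Step 5: representation.} Let $e_1,\dots,e_d$ be an orthonormal basis of the linear space parallel to $\mathcal S$, and put
\[
w=(P_{s-s'}\bar\psi_j)\Big(\pi(y)+\sqrt{s'}\sum_{i\le d}\mathsf Z(e_i)e_i\Big).
\]
Then $|w|\le\Lambda$. Under the density $\Psi(T(x-y)/\sqrt{s'})$, the Gaussian vector $\sqrt{s'}\sum_i\mathsf Z(e_i)e_i$ is shifted by $\pi(x)-\pi(y)$. Hence
\[
\langle w,\Psi(T(x-y)/\sqrt{s'})\rangle=P_{s'}P_{s-s'}\bar\psi_j(\pi(x))=u_j(x),
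\]
which is (iii). \qed

\end{document}
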